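# SPAD Recovery Bounds from Counting Lost Photons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-photon avalanche diode (SPAD) misses some of the photons that reach it. Which photons it misses depends on how it is operated. Dvir, Torem, Gupta and Schechner obtained exact score functions and Cramér–Rao bounds for three passive operation modes. They showed that at high flux the error bound grows exponentially for binary readouts and only linearly for timestamped readouts. This paper gives a short, self-contained proof of their result. We ask how well the data predict the number of incident photons. The variance of this prediction, divided by the squared rate, is the Fisher information. In the timestamped modes, this variance follows in one line from the equality of the mean and variance of a Poisson variable. The proof needs no second derivatives, martingales or mode-by-mode regularity conditions. It also ranks the modes strictly at every flux.

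## 1 Introduction

A SPAD pixel becomes blind for a while after it fires. Its output is therefore not Poissonian, even when the light is. Dvir et al. [1] determined what this costs in flux estimation for free-running timestamps, binary bins and timestamped bins. Their main result is reproduced in Table 1 below.

The derivation in [1] works with the law of the *output*. For each mode, it writes a likelihood, verifies regularity conditions and differentiates twice. In the free-running mode, the likelihood has three cases. Nested integrals over these cases give the distribution of the count, and a telescoping sum gives its mean.

We work with the law of the *input*, which is the same for all modes. Let $K$ photons arrive at rate $\lambda$, let $N$ of them be detected, and let $\mathcal D$ be the data. For any sensor, the Fisher information is ${\rm Var}(\mathbb E[K|\mathcal D])/\lambda^2$. The count $K$ is Poisson. Given timestamped data, the number $K-N$ of lost photons is Poisson too. In the law of total variance, both variances can thus be replaced by means:

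$$
{\rm Var}(\mathbb E[K|\mathcal D])=\mathbb E[K]-\mathbb E[K-N]=\mathbb E[N].
$$

Section 4 supplies the details.

**Scope.** We prove the single-pixel result of [1, Sec. 4], under the same model and for every finite exposure. The diffusion algorithm and the learned priors of [1] are not treated.

## 2 Related Work

**Dead-time statistics.** The closest work is [1], which takes its free-running likelihood from Ingle et al. [2]. The distribution and moments of dead-time counts are classical [3], [4], [5]. Our evaluation of $\mathbb E[N]$ in Sec. 4.5 is the usual renewal argument from that literature.

**Information in event data.** The identity $I=\mathbb E[N]/\lambda^2$ is known in the theory of counting processes [6]. There it comes from the point-process likelihood [6], [7], followed by a second derivative or a martingale variance formula. A single bin is an instance of censored or quantal-response data [8]. Jorgensen and Johnson derive asymptotic information rates for general gating in discrete time [9], and use them to optimize the gating [10]. Their analysis also starts from the likelihood of the output.

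**Missing data.** The score of incomplete data is the conditional mean of the complete-data score. This fact goes back to Fisher, and underlies the missing information principle of Orchard and Woodbury [11] and Louis [12]. Unobserved Poisson counts serve as complete data in emission tomography [13]. The conditional law in Sec. 4.3 is a special case of the strong Markov property for stopping sets [14]. We prove the cases we need directly. Our contribution is to combine these ideas into a proof of the SPAD bounds, with the lost photons as the missing data.

## 3 Mathematical Preliminaries

### 3.1 The Photon Stream

Photons arrive during $(0,T]$ as a Poisson process of rate $\lambda>0$. The quantum efficiency is absorbed in $\lambda$. We use two textbook descriptions of this process [15].

First, the number $K$ of photons is Poisson with mean $\lambda T$, and given $K$, the arrival times are independent and uniform. Equivalently, every sorted list of $k$ arrival times has density

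$$
\lambda^k e^{-\lambda T}. \tag{1}
$$

Second, the process is memoryless. From any stopping time, the wait for the next photon is exponential with rate $\lambda$ and independent of the past. A sum of $n$ independent waits has the Erlang distribution function

$$
F_n(t)=1-e^{-\lambda t}\sum_{i=0}^{n-1}\frac{(\lambda t)^i}{i!},\qquad t>0, \tag{2}
$$

with $F_n(t)=0$ for $t\le0$.

### 3.2 Operation Modes

In each mode, the data $\mathcal D$ are a fixed function of the photon stream, and $N$ is the number of detections. The dead time is $\tau_{\rm dead}>0$.

**(M1) Free-running timestamps.** The sensor starts ready. After a detection at time $t$, it ignores photons in $(t,t+\tau_{\rm dead}]$. It reports the detection times $t_1<\dots<t_N$.

**(M2) Binary bins.** The exposure consists of $B$ bins. Each is a sensing window of length $\tau_{\rm sense}>0$, followed by a dead period of length $\tau_{\rm dead}$. The sensor reports which windows contain a photon. Write

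$$
z=\lambda\tau_{\rm sense},\qquad p=1-e^{-z}.
$$

The windows are disjoint, so $N$ is binomial with parameters $B$ and $p$.

**(M3) Timestamped bins.** The bins are those of M2. For each nonempty window, the sensor also reports the delay $\tilde t_i$ from the start of the window to its first photon.

## 4 Scores and Variance Bounds

The score is $S=\partial_\lambda\log p(\mathcal D|\lambda)$ and the Fisher information is $I=\mathbb E[S^2]$. Expectations are taken at rate $\lambda$ unless marked otherwise.

**Theorem** (Dvir et al. [1]). *In each mode, the score is as in Table 1, and $I=V/\lambda^2$. Every unbiased estimator $\hat\lambda$ satisfies*

$$
{\rm Var}(\hat\lambda)\ \ge\ \lambda^2/V. \tag{3}
$$

*As $\lambda\to\infty$, the bound $\lambda/\sqrt V$ on the standard deviation grows exponentially for M2, and linearly for M1 and M3.*

**Table 1.** Scores and normalized information. For M1 with $N=0$, the score is $-T$.

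| Mode | Score $S$ | $V$ |
|---|---|---|
| No dead time | $N/\lambda-T$ | $\lambda T$ |
| M2 | $\tau_{\rm sense}(N/p-B)$ | $Bz^2/(e^z-1)$ |
| M3 | $N/\lambda-\sum_i\tilde t_i-(B-N)\tau_{\rm sense}$ | $B(1-e^{-z})$ |
| M1 | $N/\lambda-\max\{T-N\tau_{\rm dead},\ t_N-(N-1)\tau_{\rm dead}\}$ | $\sum_{n=1}^{\lceil T/\tau_{\rm dead}\rceil}F_n(T-(n-1)\tau_{\rm dead})$ |

We begin with a step that holds for any sensor. Define the predicted photon count and its variance,

$$
\hat K=\mathbb E[K|\mathcal D],\qquad V={\rm Var}(\hat K).
$$

By Eq. (1), changing the rate from $\lambda$ to $\mu$ reweights each stream by

$$
R_\mu=(\mu/\lambda)^K e^{-(\mu-\lambda)T}.
$$

Hence, for any estimator $\hat\lambda(\mathcal D)$ of finite variance,

$$
\frac{p(\mathcal D|\mu)}{p(\mathcal D|\lambda)}=\mathbb E[R_\mu|\mathcal D],
\qquad
m(\mu):=\mathbb E_\mu[\hat\lambda]=\mathbb E[\hat\lambda R_\mu]. \tag{4}
$$

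Apart from the factor $e^{-(\mu-\lambda)T}$, both expressions are power series in $\mu$. Since $\mathbb E[x^K]<\infty$ for all $x>0$, they converge for every $\mu$: the first almost surely, and the second by Cauchy–Schwarz. So we may differentiate term by term. At $\mu=\lambda$, this replaces $R_\mu$ by $K/\lambda-T$, giving

$$
S=\hat K/\lambda-T,\qquad m'(\lambda)=\mathbb E[\hat\lambda S]. \tag{5}
$$

Since $\mathbb E[\hat K]=\lambda T$, the score has mean zero. Thus $I=V/\lambda^2$, and Cauchy–Schwarz gives

$$
m'(\lambda)^2={\rm Cov}(\hat\lambda,S)^2\le{\rm Var}(\hat\lambda)\,V/\lambda^2. \tag{6}
$$

An unbiased estimator has $m'=1$, which proves Eq. (3). If its variance is infinite, Eq. (3) is trivial. It remains to find $\hat K$ and $V$ in each mode.

### 4.1 No Dead Time

Every photon is detected. So $\hat K=K=N$ and $V=\lambda T$.

### 4.2 Binary Readouts

The photon count in a window has mean $z$, and is nonzero with probability $p$. Given that it is nonzero, its mean is therefore $z/p$. Counts in different windows and dead periods are independent. Hence

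$$
\hat K=\frac zp\,N+\lambda B\tau_{\rm dead},
\qquad
V=\frac{z^2}{p^2}\,Bp(1-p)=\frac{Bz^2}{e^z-1}. \tag{7}
$$

Equation (5) now gives the score in Table 1. At high flux, $\lambda/\sqrt V\sim e^{z/2}/(\tau_{\rm sense}\sqrt B)$, which grows exponentially.

### 4.3 Lost Photons in Timestamped Readouts

We treat M1 and M3 together. In both, whether the sensor is blind at a given time is determined by the earlier detections. The data therefore determine the set $A\subset(0,T]$ of blind times. Let $U$ be its total length.

A photon that finds the sensor ready is recorded, and one that finds it blind has no effect. So the streams that produce $\mathcal D$ are exactly those made of the $N$ recorded photons and any finite set of further photons in $A$.

The sorted lists of $j$ times in $A$ have volume $U^j/j!$. Each completes $\mathcal D$ to a stream of density $\lambda^{N+j}e^{-\lambda T}$, by Eq. (1). Therefore, as a function of $j$,

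$$
\Pr(K-N=j\,|\,\mathcal D)\ \propto\ (\lambda U)^j/j!\,,\qquad j=0,1,2,\dots
$$

In words, *given the data, the number of lost photons is Poisson with mean $\lambda U$.* Thus $\hat K=N+\lambda U$, and Eq. (5) gives

$$
S=N/\lambda-(T-U). \tag{8}
$$

The variance of a Poisson variable equals its mean. Apply this to $K$, and to $K-N$ given $\mathcal D$. Since $N$ is known from $\mathcal D$, the law of total variance gives

$$
\begin{aligned}
V&={\rm Var}(K)-\mathbb E\big[{\rm Var}(K-N\,|\,\mathcal D)\big]\\
&=\mathbb E[K]-\mathbb E[K-N]\ =\ \mathbb E[N].
\end{aligned} \tag{9}
$$

### 4.4 Timestamps in Bins

In M3, the sensor is ready for a time $\tilde t_i$ in a nonempty window, and for $\tau_{\rm sense}$ in an empty one. Hence

$$
T-U=\sum_{i=1}^N\tilde t_i+(B-N)\tau_{\rm sense},\qquad V=\mathbb E[N]=Bp. \tag{10}
$$

With Eq. (8), this is the M3 row of Table 1. At high flux $p\to1$, so $\lambda/\sqrt V\sim\lambda/\sqrt B$.

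### 4.5 Free-running Timestamps

In M1, each detection blinds the sensor for $\tau_{\rm dead}$, and only the last such period can be cut short by $T$. Thus $U=0$ if $N=0$, and otherwise

$$
U=(N-1)\tau_{\rm dead}+\min\{\tau_{\rm dead},\,T-t_N\}.
$$

Equation (8) gives the score in Table 1.

To find $\mathbb E[N]$, let the stream and the sensor continue past $T$. By memorylessness, $t_n$ is the sum of $n$ independent exponential waits and $n-1$ dead times. Since $N$ counts the indices with $t_n\le T$,

$$
V=\mathbb E[N]=\sum_{n\ge1}\Pr(t_n\le T)=\sum_{n\ge1}F_n\big(T-(n-1)\tau_{\rm dead}\big). \tag{11}
$$

The argument of $F_n$ is positive exactly when $n\le\lceil T/\tau_{\rm dead}\rceil$. These terms tend to $1$ as $\lambda\to\infty$, and the others are zero. So $\lambda/\sqrt V\sim\lambda/\sqrt{\lceil T/\tau_{\rm dead}\rceil}$. This completes the proof of the theorem. ∎

## 5 Comparing the Bounds

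The relative error of an unbiased estimator is at least $V^{-1/2}$. We now recover the remaining comparisons of [1, Sec. 4], and strengthen one of them.

**Low flux.** As $\lambda\to0$, Eqs. (7, 10) give $V_{\rm M2}\sim V_{\rm M3}\sim\lambda B\tau_{\rm sense}$. In Eq. (11), the first term is $1-e^{-\lambda T}$ and the rest are $O(\lambda^2)$, so $V_{\rm M1}\sim\lambda T$. The binned modes thus lose only their duty cycle.

**The best flux for binary bins.** The derivative of $z^2/(e^z-1)$ has the sign of $h(z)=2(1-e^{-z})-z$. This function is strictly concave, with $h(0)=0$ and $h(1)>0>h(2)$. Its only positive zero $z_*$ is therefore the unique maximizer of $V_{\rm M2}$. The equation $h(z)=0$ can be written $(z-2)e^{z-2}=-2e^{-2}$. With $W_0$ the principal branch of the Lambert function,

$$
z_*=2+W_0(-2e^{-2})\approx1.5936,\qquad
\min_\lambda V_{\rm M2}^{-1/2}=\frac1{\sqrt{Bz_*(2-z_*)}}\approx\frac{1.2426}{\sqrt B}.
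$$

**Ranking at every flux.** Ref. [1] compares M1 and M3 analytically in the high-flux limit, and by plots at finite flux. For a common $T$ and $\tau_{\rm dead}$, we have for every $\lambda>0$

$$
V_{\rm M2}<V_{\rm M3}<V_{\rm M1}<\lambda T. \tag{12}
$$

The first inequality holds because $V_{\rm M2}/V_{\rm M3}=[(z/2)/\sinh(z/2)]^2$.

For the other two, Eq. (9) reduces the task to comparing counts. We run both sensors on one stream and use the familiar "greedy stays ahead" argument from interval scheduling [16]. Let M3 detect at times $s_1<s_2<\cdots$. These are more than $\tau_{\rm dead}$ apart. M1 detects the first photon, so $t_1\le s_1$. If $t_n\le s_n$, then the photon at $s_{n+1}$ arrives after $t_n+\tau_{\rm dead}$, so $t_{n+1}\le s_{n+1}$. Hence, on every stream,

$$
N_{\rm M3}\le N_{\rm M1}\le K.
$$

The left inequality is strict if the stream is a single photon in the dead period of a bin. The right one is strict if the stream is two photons less than $\tau_{\rm dead}$ apart. Both events have positive probability. Taking expectations proves Eq. (12).

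## 6 Discussion

The shortest alternative proof that we know combines several standard results. It takes the likelihood of the timestamps from point-process theory, and finds the variance of the score by a second derivative or a martingale formula. It then treats the Bernoulli likelihood separately, checks the hypotheses of the Cramér–Rao theorem, and applies the renewal identity (11). Of these steps, we keep only the last. The only differentiation in our proof is that of the power series (4), performed before any sensor is specified. The rest consists of means and variances of photon counts.

The argument also explains the gap between the modes. Data are informative to the extent that they move our prediction of the photon count. In bright light, a binary sensor almost always reports all ones, so the prediction hardly varies. With timestamps, a wait that is shorter by $1/\lambda$ adds that much blind time, and so adds one expected lost photon. Each detection then contributes one unit of variance, however bright the scene.

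Two extensions need no further work. First, Eq. (6) covers biased estimators. This matters for M2: it has finitely many outcomes, so the mean of any estimator is bounded and cannot equal $\lambda$ at every flux. Second, for an array of independent pixels with rates $\lambda_r$, the scores are independent and centered given the rates. The data term in the Bayesian bound of [1, Sec. 7] is therefore diagonal, and its entries are the prior averages of $V(\lambda_r)/\lambda_r^2$.

Equations (5, 6) hold for any fixed processing of a Poisson stream. Equation (9) additionally relies on exact timestamps, and on lost photons having no effect on the sensor. We do not claim it under timing jitter, after-pulsing or paralyzable dead time.
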